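# ON THE REGULARIZING PROPERTIES AND EXACT CONVERGENCE RATES OF GMRES FOR A CLASS OF RANDOM KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is poorly understood when the GMRES method regularizes a nonsymmetric linear ill-posed problem, and when it is more accurate than the conjugate gradient method for the normal equations (CGLS). We answer both questions for Gaussian random kernels with a product covariance, of order $p>1/2$ in the output variable and $q>1/2$ in the integration variable with respect to a common basis. The solution is an arbitrary fixed element. The noise may depend on the exact right-hand side, but not otherwise on the kernel. We show that GMRES, stopped by the discrepancy principle, converges in probability as the noise level tends to zero, and we determine its error up to a constant factor. No symmetry, definiteness or finite termination is required. For centered kernels with $p>1$, the rate is optimal among all methods on every smoothness class of order less than $p$. For centered kernels and nonzero solutions of smoothness greater than $\max\{p,q\}$, GMRES converges with higher order than CGLS if and only if $p>q$. For a class of severely ill-posed kernels and solutions with geometrically decaying coefficients, we determine the error up to logarithmic factors. There GMRES can converge at a Hölder rate while the rate of CGLS is at best logarithmic.

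**Key words.** Ill-posed problems, GMRES, CGLS, discrepancy principle, random operators.

**AMS subject classifications.** 65F10, 65J20, 65R30, 60B20

## 1. Introduction.

Throughout, $\mathcal X$ is a real Hilbert space with an orthonormal basis $\{\varphi_j\}_{j=1}^\infty$, and $A$ is a compact linear operator on $\mathcal X$. We seek the element $x$ in the ill-posed equation

$$Ax=b, \tag{1.1}$$

given a noise level $\delta>0$ and data $b^\delta$ with

$$\|b-b^\delta\|\le\delta. \tag{1.2}$$

Put $\mathcal K_0=\{0\}$ and $\mathcal K_m=\operatorname{span}\{b^\delta,Ab^\delta,\dots,A^{m-1}b^\delta\}$. The GMRES method [17], started at zero, computes $x_m^\delta\in\mathcal K_m$ whose discrepancy $d_m^\delta=b^\delta-Ax_m^\delta$ satisfies

$$\|d_m^\delta\|=\min_{z\in\mathcal K_m}\|b^\delta-Az\|. \tag{1.3}$$

**Stopping Rule 1.1** (Discrepancy Principle). *Fix $\alpha>1$. The termination index $m_\delta$ is the least $m\ge0$ with $\|d_m^\delta\|\le\alpha\delta$.*

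The basic question is whether $x^\delta_{m_\delta}\to x$ as $\delta\searrow0$. The corresponding question was settled for CGLS by Nemirovskii [14], and for minimal residual methods with a symmetric operator it is treated by Hanke [11]. Calvetti, Lewis and Reichel [2] proved convergence of GMRES when the Arnoldi process for $\{A,b\}$ terminates after finitely many steps and $\alpha$ exceeds a number that depends on $b$. They also reported an integral equation for which GMRES is much more accurate than CGLS [2, Example 4.2].

Later work has studied the decay of the residuals [16] and whether $x$ lies in the closure of the Krylov subspaces [3]. Experiments [8, 12, 13, 15] show that the success of GMRES depends strongly on the problem. Failures are commonly attributed to the mixing of left and right singular vectors in $\mathcal K_m$ [12, 13], and methods based on the normal equations remain the usual choice [9, Section 2.3].

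We study the two questions raised by [2], convergence and accuracy relative to CGLS, for random operators that have prescribed smoothness but no symmetry or sign structure. Let $P_k$ be the orthogonal projector onto $\operatorname{span}\{\varphi_1,\dots,\varphi_k\}$, which we identify with $\mathbb R^k$, and let $Q_k=I-P_k$. Let $(s_j)$ and $(t_j)$ be positive, nonincreasing and square summable, and put $D_s\varphi_j=s_j\varphi_j$ and $D_t\varphi_j=t_j\varphi_j$. Let $S$ and $T$ be operators such that, for some $\kappa\ge1$ and all $y\in\mathcal X$,

$$\kappa^{-1}\|D_sy\|\le\|Sy\|\le\kappa\|D_sy\|,\qquad \kappa^{-1}\|D_ty\|\le\|Ty\|\le\kappa\|D_ty\|. \tag{1.4}$$

We take $A=A_0+B$, where $A_0$ is deterministic and $B$ is the centered Gaussian Hilbert–Schmidt operator with covariance

$$\mathbb E\big[\langle By,w\rangle\langle By',w'\rangle\big]=\langle Ty,Ty'\rangle\langle Sw,Sw'\rangle. \tag{1.5}$$

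For instance, if $S=D_s$ and $T=D_t$, then $B$ has the entries $s_i\gamma_{ij}t_j$ with independent standard normal $\gamma_{ij}$. On a space $L^2$, the kernel of $B$ is a Gaussian field. The $s_j$ govern its smoothness in the output variable, and the $t_j$ its smoothness in the integration variable. We consider two cases.

**Case I** (moderately ill-posed). Here $s_j=j^{-p}$ and $t_j=j^{-q}$ with $p,q>1/2$, and we put $a=p+q-\frac12$. The mean $A_0$ is of lower order than $B$, in the sense that for some sequence $\epsilon_k\to0$,

$$\|D_s^{-1}P_kA_0y\|\le\epsilon_k\sqrt k\,\|D_ty\|,\qquad y\in\mathcal X,\quad k\ge1. \tag{1.6}$$

**Case II** (severely ill-posed). Here $A_0=0$ and $\sup_j s_{j+1}/s_j<1$. The ratios $s_j/s_{j+1}$ and $t_j/t_{j+1}$ are bounded by a polynomial in $j$.

The solution $x$ is fixed and $b=Ax$. The noise is restricted as follows.

DEFINITION (Admissible Data). *The element $b^\delta$ is admissible if it satisfies (1.2) and is a measurable function of $b$ and of a random variable $\omega$ that is independent of $B$.*

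Subject to (1.2), this allows every fixed noise vector, independent random noise, and errors that depend on the signal, such as relative or quantization errors. The function may depend on $x$.

For $k\ge1$ define

$$\sigma_k=\sqrt k\,s_kt_k,\qquad E_k^2=\sum_{j\ge1}\min\Big\{1,\frac{s_k}{s_j}\Big\}^2\langle x,\varphi_j\rangle^2,\qquad \Phi(x,\delta)=\inf_{k\ge1}\Big(E_k+\frac{\delta}{\sigma_k}\Big). \tag{1.7}$$

Since $E_k\to0$, we have $\Phi(x,\delta)\to0$ as $\delta\searrow0$ for every $x$.

Our main result, Theorem 3.5, concerns Case I. It states that for every $\alpha>1$, every $x\ne0$, all sufficiently small $\delta$ and all admissible data,

$$c\,\Phi(x,\delta)\le\|x-x^\delta_{m_\delta}\|\le C\,\Phi(x,\delta), \tag{1.8}$$

except with a probability that decays faster than every power of $\delta$. The constants do not depend on $x$ or on the noise. The Arnoldi process for $\{A,b\}$ almost surely never terminates, so the theorem of [2] does not apply. We know of no earlier convergence theorem for Stopping Rule 1.1 that covers these operators.

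If moreover $A_0=0$ and $x\neq0$ is sufficiently smooth, then the errors of GMRES and CGLS have the exact orders

$$\delta^{p/(a+p)}\qquad\text{and}\qquad\delta^{q/(a+q)},$$

respectively. In this model, therefore, the better method is determined by the variable in which the kernel is smoother.

Our notion of convergence is weaker in one respect than that of [2], where a supremum is taken over all $b^\delta$ satisfying (1.2). We do not treat noise chosen with full knowledge of $A$. All results assume exact arithmetic.

The proof shows that $\mathcal K_m$ is spanned by independent Gaussian vectors, up to the contribution of $A_0$ and a rank-one perturbation caused by the noise. The discrepancy principle stops the iteration while this perturbation is still under control. Successive Gaussian conditioning is a known device; see Bolthausen [1]. Chen, Greenbaum and Trogdon [4] use a related reduction to compute GMRES residuals for well-conditioned shifted Gaussian matrices. Our subspace estimates are in the spirit of the analysis of randomized range finders [10].

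Section 2 describes the Krylov subspaces, and Section 3 proves (1.8) and its counterpart in Case II. Section 4 treats optimality, the comparison with CGLS, and examples.

## 2. The GMRES method for a Gaussian operator.

We fix $x\ne0$ and admissible data $b^\delta$, and write $e^\delta=b^\delta-b$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $\alpha$, $\kappa$ and the sequences $(s_j)$, $(t_j)$, $(\epsilon_k)$. In both cases,

$$\sum_{i\ge0}2^is_{2^ik}^2\le Cs_k^2,\qquad\text{and}\qquad \sqrt k\,s_k\le C\sqrt m\,s_m\quad(k\ge m). \tag{2.1}$$

On the event $b^\delta\in\operatorname{span}\{x\}$ we replace $b^\delta$ by $b$. The data remain admissible. Lemma 3.3 will show that no replacement takes place on the events used in our theorems.

Apply the Gram–Schmidt process, in the inner product $\langle T\cdot,T\cdot\rangle$, to the sequence

$$x,\ b^\delta,\ Ab^\delta,\ A^2b^\delta,\dots,$$

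and call the result $y_0,y_1,y_2,\dots$. Let $\mathcal F_{-1}$ be the $\sigma$-algebra generated by $\omega$, and let $\mathcal F_j$ be generated by $\omega,By_0,\dots,By_j$.

LEMMA 2.1. *Almost surely, $x,b^\delta,Ab^\delta,\dots$ are linearly independent. For each $j\ge0$, the element $y_j$ is $\mathcal F_{j-1}$-measurable, and $By_j$ is independent of $\mathcal F_{j-1}$ with distribution $\mathcal N(0,S^*S)$.*

*Proof.* Let $\Pi_jy=\sum_{i\le j}\langle Ty,Ty_i\rangle y_i$ and $\Pi_{-1}=0$, and let $B'$ be an independent copy of $B$. Assume inductively that $y_0,\dots,y_j$ are defined and $\mathcal F_{j-1}$-measurable, and that $B(I-\Pi_{j-1})$ and $B'(I-\Pi_{j-1})$ have the same distribution given $\mathcal F_{j-1}$. This holds for $j=0$.

We have $By_j=B(I-\Pi_{j-1})y_j$ and $B(I-\Pi_j)=B(I-\Pi_{j-1})(I-\Pi_j)$. Given $\mathcal F_{j-1}$, this pair is therefore distributed as the jointly Gaussian pair $B'y_j$, $B'(I-\Pi_j)$. The element $Ty_j$ is orthogonal to the range of $T(I-\Pi_j)$, so by (1.5) the two members are uncorrelated and hence independent. This proves the assertion about $By_j$ and the distributional hypothesis for $j+1$.

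The measure $\mathcal N(0,S^*S)$ vanishes on finite-dimensional affine subspaces. For $j=0$ this gives $b\notin\operatorname{span}\{x\}$, and hence $b^\delta\notin\operatorname{span}\{x\}$. For $j\ge1$ we can write $A^jb^\delta=\beta By_j+v$, where $\beta\ne0$ and $v$ are $\mathcal F_{j-1}$-measurable. Thus $A^jb^\delta\notin\operatorname{span}\{y_0,\dots,y_j\}$ almost surely. In either case $y_{j+1}$ is defined and $\mathcal F_j$-measurable. □

In particular, $A$ is injective on each $\mathcal K_m$, and the iterates (1.3) are unique.

Let $Y_j:\mathbb R^{j+1}\to\mathcal X$ have the columns $y_0,\dots,y_j$, so that $\|TY_ju\|=\|u\|$. Define numbers $\ell_j$ by $y_j-\ell_jx\in\mathcal K_j$, and put $\ell^{(j)}=(\ell_0,\dots,\ell_j)^T$. Then $\ell_0=1/\|Tx\|$, and $\ell_j$ is $\mathcal F_{j-1}$-measurable. By construction,

$$x-\mathcal K_j=\{Y_ju:\langle\ell^{(j)},u\rangle=1\},\qquad \min_{z\in\mathcal K_j}\|T(x-z)\|=\frac1{\|\ell^{(j)}\|}. \tag{2.2}$$

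Moreover, $\mathcal K_j=\operatorname{span}\{b^\delta\}+A\mathcal K_{j-1}$ and $b^\delta=Ax+e^\delta$. Hence

$$\mathcal K_j=\{AY_{j-1}u+\langle\ell^{(j-1)},u\rangle e^\delta:\ u\in\mathbb R^j\}. \tag{2.3}$$

We need two facts about a $k\times l$ matrix $Z$ with independent standard normal entries. For $k\ge l$ and $\tau>0$, with probability at least $1-2\exp(-\tau^2/2)$ all singular values of $Z$ lie in

$$\big[\sqrt k-\sqrt l-\tau,\ \sqrt k+\sqrt l+\tau\big]; \tag{2.4}$$

see [5, Theorem II.13]. For $k=l$ and $\eta>0$,

$$\mathbb P\big(\|Z^{-1}\|\ge\sqrt k/\eta\big)\le2.35\,\eta; \tag{2.5}$$

see [18, Theorem 3.3].

Suppose that $W:\mathbb R^l\to\mathcal X$ has independent $\mathcal N(0,S^*S)$ columns. By (1.4), $D_s^{-1}P_kW=RZ$ with $Z$ as above and a deterministic matrix $R$ such that $\|R^{\pm1}\|\le\kappa$. We call $Z$ the standardized matrix. The same representation holds after orthogonal projection of the columns onto a fixed subspace of $\mathbb R^k$.

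Apply (2.4) with $\tau=(2^in)^{1/2}$ to the rows with indices in $(2^in,2^{i+1}n]$, and sum the squared bounds over $i\geq0$ using (2.1). This gives

$$\mathbb P\big(\|Q_nW\|>C(\sqrt n+\sqrt l)\,s_n\big)\le C\exp(-n/2). \tag{2.6}$$

With each step $m\ge2$ we associate two indices $n<m<N$:

$$n=\lceil m/100\rceil,\ N=10m\quad\text{in Case I},\qquad n=m-1,\ N=m+2\quad\text{in Case II}.$$

Put $G_{k,j}=D_s^{-1}P_kAY_j\in\mathbb R^{k\times(j+1)}$. Let $g_0,\dots,g_m$ be the columns of $G_{N,m}$, and let

$$\xi=D_s^{-1}P_Nx,\qquad f=D_s^{-1}P_Ne^\delta.$$

DEFINITION (Regular Step). *Let $\Gamma\ge\kappa$. Step $m$ is $\Gamma$-regular if $s_n\le\Gamma s_N$, $t_n\le\Gamma t_N$, and the following hold.*

*(a) The singular values of $G_{N,m}$ lie in $[\sqrt m/\Gamma,\ \Gamma\sqrt m]$.*

*(b) $\|Q_nAY_m\|\le\Gamma\sqrt m\,s_n$.*

*(c) For $j\in\{m-1,m\}$ and every $w\in\mathbb R^n$, there is $u\perp\ell^{(j)}$ with $G_{n,j}u=w$ and $\|u\|\le\Gamma\|w\|/\sqrt m$.*

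*(d) $\operatorname{dist}(g_0,\operatorname{span}\{\xi\})\ge\sqrt m/\Gamma$, and for every $u\in\mathbb R^{m-1}$,*

$$\operatorname{dist}\Big(\sum_{i=1}^{m-1}u_ig_i,\ \operatorname{span}\{\xi,f,g_0\}\Big)\ge\sqrt m\,\|u\|/\Gamma.$$

Property (c) is the delicate one, because $\ell^{(j)}$ depends on the matrix $G_{n,j}$.

LEMMA 2.2. *In Case I there is a constant $\Gamma$ such that step $m$ is $\Gamma$-regular with probability at least $1-C\exp(-cm)$.*

*Proof.* We may assume that $m$ is large. The conditions on the weights are clear. We first prove (a)–(d) with $BY_j$ in place of $AY_j$, keeping the $y_j$, the $\ell_j$ and the subspace $\operatorname{span}\{\xi,f,g_0\}$ unchanged.

By Lemma 2.1, property (a) follows from (2.4) with $\tau=\sqrt m$, and (b) follows from (2.6). For the first part of (d), project onto the orthogonal complement of the deterministic vector $\xi$ and use (2.4). For the second part, note that $\operatorname{span}\{\xi,f,g_0\}$ is $\mathcal F_0$-measurable, while $By_1,\dots,By_{m-1}$ are independent of $\mathcal F_0$. Condition on $\mathcal F_0$ and apply (2.4) in the orthogonal complement, which has dimension at least $N-3$.

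For (c), write $k=j+1$ and $\ell=\ell^{(j)}$. Let $Z=[z_0,\dots,z_j]$ be the standardized form of $D_s^{-1}P_nBY_j$. We bound $\|Z\ell\|$ by the method of mixtures for self-normalized sums [6]. For $0\le i\le j$ put

$$U_i=\sum_{r=i}^j\ell_rz_r,\qquad V_i=\sum_{r=i}^j\ell_r^2.$$

Each $\ell_r$ is $\mathcal F_{r-1}$-measurable, and $z_r$ is $\mathcal F_r$-measurable and independent of $\mathcal F_{r-1}$. Hence

$$\mathbb E\big[\exp(\langle\theta,U_i\rangle-\|\theta\|^2V_i/2)\,\big|\,\mathcal F_{i-1}\big]=1,\qquad\theta\in\mathbb R^n.$$

On the event $\ell_i\ne0$, let $\lambda=h\ell_i^2$ with an integer $1\le h\le k^2$. Integration over $\theta\sim\mathcal N(0,\lambda^{-1}I)$ gives

$$\mathbb E\Big[(1+V_i/\lambda)^{-n/2}\exp\frac{\|U_i\|^2}{2(\lambda+V_i)}\,\Big|\,\mathcal F_{i-1}\Big]=1.$$

By Markov's inequality, with probability at least $1-k^3\exp(-n)$ all such pairs $(i,h)$ satisfy

$$\|U_i\|^2\le(\lambda+V_i)\,n\,\big(2+\log(1+V_i/\lambda)\big).$$

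Take the first $i$ with $|\ell_i|\ge\|\ell\|/k$, and take $h=\lceil\|\ell\|^2/\ell_i^2\rceil$. Then $V_i\le\|\ell\|^2\le\lambda\le2\|\ell\|^2$, so $\|U_i\|\le3\sqrt n\,\|\ell\|$. The entries of $\ell$ preceding $\ell_i$ form a vector of norm at most $\|\ell\|/\sqrt k$. Therefore

$$\|Z\ell\|\le\big(3\sqrt n+\|Z\|/\sqrt k\big)\|\ell\|.$$

By (2.4), the singular values of $Z^T$ lie within $2\sqrt n$ of $\sqrt k$, except with probability $2\exp(-n/2)$. For every unit vector $w$, the component of $Z^Tw$ orthogonal to $\ell$ then has norm at least

$$\sqrt k-5\sqrt n-3\ge\sqrt m/4.$$

Thus the $n$th singular value of the restriction of $Z$ to $\ell^\perp$ is at least $\sqrt m/4$, which gives (c).

Finally we restore $A_0$. By (1.6), it changes $G_{N,m}$ and its submatrices by at most $\kappa\epsilon_N\sqrt N=o(\sqrt m)$ in norm. Hence (a), (c) and (d) persist with a larger $\Gamma$. Summing (1.6) over dyadic blocks of rows and using (2.1) gives $\|Q_nA_0y\|\le C\sqrt n\,s_n\|Ty\|$ for all $y$. So (b) persists as well. □

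The last inequality also shows that $A_0$, and hence $A$, is compact.

LEMMA 2.3. *In Case II, for $0<\eta\le1/2$, step $m$ is $(m/\eta)^C$-regular with probability at least $1-C\eta$.*

*Proof.* The conditions on the weights hold by assumption. The upper bound in (a), and property (b), follow from Markov's inequality for the squared Hilbert–Schmidt norms, since $\sum_{i>n}s_i^2\le Cs_n^2$.

For the lower bounds in (a) and (d), condition and project as in Lemma 2.2. Each resulting standardized matrix has at least as many rows as columns, and we apply (2.5) to a square submatrix.

Since $n\le j$, it suffices to prove (c) for $G_{j,j}$ in place of $G_{n,j}$. Write its standardized form as $Z=[Z',z]$, where $Z'$ is square. Both $Z'$ and $\ell=\ell^{(j)}$ are $\mathcal F_{j-1}$-measurable, and $z$ is independent of $\mathcal F_{j-1}$. The vector $\zeta=(-(Z')^{-1}z,\,1)$ satisfies $Z\zeta=0$. Given $\mathcal F_{j-1}$, the number $\langle\ell,\zeta\rangle$ is Gaussian with second moment

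$$\ell_j^2+\|(Z')^{-T}\ell^{(j-1)}\|^2\ge\|\ell\|^2/(1+\|Z'\|)^2.$$

Every real Gaussian variable $\gamma\not\equiv0$, centered or not, satisfies $\mathbb P(|\gamma|\le\eta(\mathbb E\gamma^2)^{1/2})\le C\eta$. Together with (2.5) and Markov's inequality, this shows that

$$\|(Z')^{-1}\|,\qquad\|\zeta\|,\qquad\|\ell\|/|\langle\ell,\zeta\rangle|$$

are all at most $(m/\eta)^C$, except with probability $C\eta$. Given $w$, put

$$v=((Z')^{-1}w,\,0),\qquad u=v-\frac{\langle\ell,v\rangle}{\langle\ell,\zeta\rangle}\,\zeta.$$

Then $Zu=w$, $u\perp\ell$, and $\|u\|\le(m/\eta)^C\|w\|$ with a larger $C$. □

## 3. Regularizing property of the GMRES method.

The four lemmas of this section are deterministic. In them, "regular" means $\Gamma$-regular, and $u\lesssim v$ means $u\le C\Gamma^Cv$.

Note that $E_k^2=s_k^2\|D_s^{-1}P_kx\|^2+\|Q_kx\|^2$. By (1.7), $E_k$ is nonincreasing, $E_k/s_k$ is nondecreasing, and $E_1=\|x\|$. At a regular step $m$, each of $s_k$, $t_k$, $\sigma_k$ and $E_k$ therefore varies by a factor $\lesssim1$ over $n\le k\le N$. Property (a) and (1.4) give

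$$\|Ay\|\gtrsim\sqrt m\,s_m\|Ty\|\gtrsim\sqrt m\,s_mt_k\|P_ky\|,\qquad y\in\operatorname{span}\{x\}+\mathcal K_m,\quad k\ge1. \tag{3.1}$$

Put $\rho_j=\min_{z\in\mathcal K_j}\|A(x-z)\|$. By (1.2) and (1.3),

$$\big|\,\|d_j^\delta\|-\rho_j\big|\le\delta. \tag{3.2}$$

LEMMA 3.1. *If step $m$ is regular, then*

$$\rho_j\|\ell^{(j)}\|\lesssim\sqrt m\,s_m\quad(j=m-1,m),\qquad\text{and}\qquad\rho_m\lesssim\sigma_mE_m. \tag{3.3}$$

*Proof.* Let $\ell=\ell^{(j)}$. By (a) and (c), there is $u\perp\ell$ with $G_{n,j}u=G_{n,j}\ell/\|\ell\|^2$ and $\|u\|\le\Gamma^2/\|\ell\|$. The vector $v=\ell/\|\ell\|^2-u$ satisfies $\langle\ell,v\rangle=1$ and $P_nAY_jv=0$. By (2.2) and (b),

$$\rho_j\le\|Q_nAY_jv\|\lesssim\sqrt m\,s_m/\|\ell\|.$$

Next use (c) to choose $u\perp\ell^{(m-1)}$ with $G_{n,m-1}u=D_s^{-1}P_nx$. By (2.3), $z=AY_{m-1}u$ belongs to $\mathcal K_m$. We have $P_nz=P_nx$, and (b) gives

$$\|Q_nz\|\le\Gamma^2s_n\|D_s^{-1}P_nx\|\lesssim E_m.$$

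Hence, by (2.2),

$$1/\|\ell^{(m)}\|\le\|T(x-z)\|\le\kappa t_n\|Q_n(x-z)\|\lesssim t_mE_m.$$

Combining this with the first estimate for $j=m$ completes the proof. □

The first estimate in (3.3) bounds the noise term in (2.3) as long as the iteration has not stopped. The next lemma uses such a bound to control the high frequencies of every element of the Krylov subspace.

LEMMA 3.2. *Let step $m$ be regular, let $1\le j\le m$ and $\Lambda\ge1$, and assume that*

$$\delta\|\ell^{(j-1)}\|\le\Lambda\sqrt m\,s_m, \tag{3.4}$$

$$\delta\ell_0\le\sqrt m\,s_N/(2\Gamma). \tag{3.5}$$

*Then every $z\in\mathcal K_j$ satisfies*

$$\|Q_Nz\|+s_N\|\xi\|\lesssim\Lambda^2\|P_N(x-z)\|. \tag{3.6}$$

*Proof.* Represent $z$ as in (2.3), with $u=(u_0,u')\in\mathbb R\times\mathbb R^{j-1}$. Then $D_s^{-1}P_Nz=Hu$, where

$$H=G_{N,j-1}+f(\ell^{(j-1)})^T.$$

Since $\|f\|\le\delta/s_N$, property (a) and (3.4) give $\|H\|\lesssim\Lambda\sqrt m$. The vector $h=\xi-Hu$ satisfies $s_N\|h\|\le\|P_N(x-z)\|$.

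Modulo $\operatorname{span}\{\xi,f,g_0\}$, we have $h=-\sum_{i\ge1}u_ig_i$. Thus (d) yields $\|u'\|\le\Gamma\|h\|/\sqrt m$.

The first column of $H$ is $g_0+\ell_0f$. By (d) and (3.5), its distance from $\operatorname{span}\{\xi\}$ is at least $\sqrt m/(2\Gamma)$. From the identity

$$\xi-u_0(g_0+\ell_0f)=h+H(0,u')$$

we obtain $\sqrt m\,|u_0|\lesssim\Lambda\|h\|$. Hence $\sqrt m\,\|u\|\lesssim\Lambda\|h\|$. Now (b) and (3.4) give

$$\|Q_Nz\|\le\big(\|Q_nAY_m\|+\delta\|\ell^{(j-1)}\|\big)\|u\|\lesssim\Lambda^2s_N\|h\|.$$

Finally, $\|\xi\|\le\|h\|+\|H\|\|u\|\lesssim\Lambda^2\|h\|$. □

We next exclude early termination.

LEMMA 3.3. *There is a constant $C_1$ with the following property. If step $m$ is regular and*

$$C_1\Gamma^{C_1}\delta\le\sigma_ms_m\|P_Nx\|, \tag{3.7}$$

*then $m_\delta>m$ and $\operatorname{dist}(b,\operatorname{span}\{x\})>\delta$.*

*Proof.* We have $t_ms_m\|P_Nx\|\lesssim\|Tx\|=1/\ell_0$. For large $C_1$, (3.7) therefore implies (3.5), and hence (3.4) with $j=1$ and $\Lambda=1$.

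Suppose that (3.4) holds with $\Lambda=1$ for some $j\le m$. Since $\|\xi\|\ge\|P_Nx\|/s_1$, (2.2) and (3.6) give

$$1/\|\ell^{(j)}\|\gtrsim t_m\min_{z\in\mathcal K_j}\|P_N(x-z)\|\gtrsim t_ms_m\|P_Nx\|. \tag{3.8}$$

The implied constants do not depend on $j$. For large $C_1$, (3.7) and (3.8) yield $\delta\|\ell^{(j)}\|\le\sqrt m\,s_m$, which is (3.4) for $j+1$. By induction, (3.8) holds for $j=m$.

Now (3.1) gives $\rho_m\gtrsim\sigma_ms_m\|P_Nx\|$. Hence $\rho_m>(\alpha+1)\delta$ if $C_1$ is large. By (3.2) and the monotonicity of $\|d_j^\delta\|$, we get $m_\delta>m$.

Lastly, $g_0=\ell_0D_s^{-1}P_Nb$. By (d) and (3.5),

$$\operatorname{dist}(b,\operatorname{span}\{x\})\ge s_N\sqrt m/(\Gamma\ell_0)\ge2\delta.\qquad\square$$

LEMMA 3.4. *There is a constant $C_2$ with the following property. Let $m=m_\delta$ be finite, let steps $m-1$ and $m$ be regular, and assume that*

$$C_2\Gamma^{C_2}t_mE_m\le\|Tx\|. \tag{3.9}$$

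*Then $\delta\lesssim\sigma_mE_m$ and $\Phi(x,\delta)\lesssim\|x-x_m^\delta\|\lesssim\Phi(x,\delta)$.*

*Proof.* The iteration did not stop at step $m-1$. By (3.2) and Lemma 3.1 at that step,

$$(\alpha-1)\delta<\rho_{m-1}\lesssim\sigma_{m-1}E_{m-1}\lesssim\sigma_mE_m. \tag{3.10}$$

For large $C_2$, (3.9) and (3.10) imply (3.5). The first inequality in (3.10) and the first estimate in (3.3) imply (3.4) with $j=m$ and $\Lambda\lesssim1$. Thus (3.6) applies to $z=x_m^\delta$.

The error $y=x-x_m^\delta$ satisfies $\|Ay\|\le(\alpha+1)\delta$. For $k\ge N$, (3.1) and (2.1) give $\|P_ky\|\lesssim\delta/\sigma_k$, and (3.6) gives $\|Q_Nx_m^\delta\|\lesssim\|P_ky\|$. Hence

$$\|y\|\le\|P_ky\|+\|Q_kx\|+\|Q_Nx_m^\delta\|\lesssim E_k+\delta/\sigma_k,\qquad k\ge N.$$

By (3.10), $\delta/\sigma_N\lesssim E_N$. The case $k=N$ therefore gives $\|y\|\lesssim E_N\le E_k$ for all $k\le N$. This proves the upper bound.

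For the lower bound, (3.6) gives

$$\Phi(x,\delta)\le E_N+\delta/\sigma_N\lesssim E_N\le s_N\|\xi\|+\|Q_Nx_m^\delta\|+\|Q_Ny\|\lesssim\|y\|.\qquad\square$$

We can now prove the main result.

THEOREM 3.5. *Consider Case I, and let $\alpha>1$. There are constants $C,c>0$, independent of $x$, with the following property. For every $x\ne0$ there is $\delta_0(x)>0$ such that, for $0<\delta\le\delta_0(x)$ and all admissible data, with probability at least*

$$1-C\exp\big(-c\,(\|x\|/\delta)^{1/(a+p)}\big)$$

*the index $m_\delta$ is finite and*

$$c\,\Phi(x,\delta)\le\|x-x_{m_\delta}^\delta\|\le C\,\Phi(x,\delta),\qquad \delta\le C\sigma_{m_\delta}E_{m_\delta}.$$

*Proof.* Take $\Gamma$ from Lemma 2.2, and put $m_1=\lfloor c_1(\|x\|/\delta)^{1/(a+p)}\rfloor$. With the stated probability, all steps $m\ge m_1$ are regular. We work on this event.

For small $\delta$ we have $\|P_{m_1}x\|\ge\|x\|/2$. Since $\sigma_ms_m=m^{-a-p}$, condition (3.7) holds at $m=m_1$ if the constant $c_1$ is small. Lemma 3.3 shows that $m_\delta>m_1$, and that $b^\delta$ was not replaced in Section 2.

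By (3.2) and (3.3), $\|d_m^\delta\|\le\delta+Cm^{-a}\|x\|$ for $m\ge m_1$. Since $\alpha>1$, the index $m_\delta$ is finite. For $m\ge m_1$ we have $t_mE_m\le t_{m_1}\|x\|$, so (3.9) holds when $\delta$ is small. Lemma 3.4 completes the proof. □

We say that $x$ has *smoothness* $\nu>0$ if $\|Q_kx\|=O(k^{-\nu})$.

COROLLARY 3.6. *Consider Case I with admissible data, and let $x\ne0$.*

*(i) As $\delta\searrow0$, $x_{m_\delta}^\delta\to x$ in probability, uniformly over admissible data. The convergence is almost sure along every sequence $\delta_i=O(i^{-\beta})$ with $\beta>0$.*

*(ii) If $x$ has smoothness $\nu<p$, then on the event of Theorem 3.5,*

$$\|x-x_{m_\delta}^\delta\|=O(\delta^{\nu/(a+\nu)}),\qquad m_\delta=O(\delta^{-1/(a+\nu)}).$$

*(iii) On the same event, $\|x-x_{m_\delta}^\delta\|\ge c\|x\|^{a/(a+p)}\delta^{p/(a+p)}$. If $x$ has smoothness $\nu>p$, then the error has the exact order $\delta^{p/(a+p)}$.*

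*Proof.* Part (i) follows from $\Phi(x,\delta)\to0$ and the Borel–Cantelli lemma. Dyadic summation in (1.7) gives $E_k=O(k^{-\min\{\nu,p\}})$ for $\nu\ne p$. Also $E_k\ge k^{-p}\|x\|$ for every $x$. Parts (ii) and (iii) follow by inserting these bounds and $\sigma_k=k^{-a}$ into Theorem 3.5. □

For $x=0$, Stopping Rule 1.1 returns the exact solution at step zero. We turn to severely ill-posed problems.

THEOREM 3.7. *Consider Case II, and let $\alpha>1$. Let $x\ne0$ satisfy $\|Q_kx\|=O(\exp(-\nu k))$ for some $\nu>0$, and put $L=\log(1/\delta)$. For $0<\delta\le\delta_0(x)$ and all admissible data, with probability at least $1-L^{-2}$ the index $m_\delta$ is finite and*

$$L^{-C}\,\Phi(x,\delta)\le\|x-x_{m_\delta}^\delta\|\le L^C\,\Phi(x,\delta).$$

*The upper bound tends to zero as $\delta\searrow0$.*

*Proof.* Apply Lemma 2.3 with $\eta=L^{-5}$. For small $\delta$, with probability at least $1-L^{-2}$ all steps $2\le m\le L^2$ are $\Gamma$-regular, where $\Gamma$ is a fixed power of $L$.

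Let $m_1=\lceil\sqrt L\rceil$. The polynomial bounds on the ratios of the weights give

$$\sigma_{m_1}s_{m_1}\ge\exp(-C\sqrt L\log L).$$

Hence (3.7) holds at $m_1$ for small $\delta$. Thus $m_\delta>m_1$, and $b^\delta$ was not replaced.

At $m=\lfloor L^2\rfloor$, Lemma 3.1 gives $\rho_m\le L^C\exp(-cL^2)\|x\|<(\alpha-1)\delta$. Therefore $m_\delta\le L^2$.

The inequality

$$E_k\le(s_k/s_{\lceil k/2\rceil})\|x\|+\|Q_{\lceil k/2\rceil}x\|$$

shows that $E_k$ decays geometrically. So $E_{m_1}$ decays faster than every power of $L$, and (3.9) holds at $m_\delta$ for small $\delta$. Lemma 3.4 gives both bounds. Finally, $L^C\Phi(x,\delta)\le L^C(E_{m_1}+\delta/\sigma_{m_1})\to0$. □

## 4. Optimality, comparison with CGLS, and examples.

In the lemmas and theorems of this section $A_0=0$, and constants may also depend on $\nu$. We first show that for $p>1$ no method improves on the order in Corollary 3.6(ii). The classical worst-case lower bound does not suffice for this purpose, because it lets the solution and the noise depend on $A$.

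THEOREM 4.1. *Consider Case I with $A_0=0$ and $p>1$. Let $\nu>0$ and $x=\sum_jj^{-\nu-1/2}\gamma_j\varphi_j$, where the $\gamma_j$ are independent standard normal variables, independent of $A$. Then $x$ almost surely has smoothness $\nu$. For each $0<\delta\le1$ there is a noise vector $e^\delta$, independent of $(A,x)$ and with $\|e^\delta\|\le\delta$, such that every measurable reconstruction $z=z(A,Ax+e^\delta)$ satisfies*

$$\mathbb P\big(\|x-z\|\ge c\,\delta^{\nu/(a+\nu)}\big)\ge1/2.$$

*Proof.* The smoothness of $x$ follows by dyadic summation from the almost sure bound $\sum_{j\le k}\gamma_j^2=O(k)$.

Put $k=\lceil\delta^{-1/(a+\nu)}\rceil$. Let $\tilde e$ have independent centered Gaussian coefficients with variances

$$v_j=c_0\delta^2k^{-1}\min\{1,(k/j)^p\}.$$

Since $p>1$, we can fix $c_0$ so that $\mathbb P(\|\tilde e\|>\delta)\le1/8$. Let $e^\delta=\tilde e$ if $\|\tilde e\|\le\delta$, and $e^\delta=0$ otherwise. It suffices to prove the assertion for $\tilde e$ with probability $3/4$.

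Let $\mathcal V=\operatorname{span}\{\varphi_{k+1},\dots,\varphi_{4k}\}$, and let $h_j$ be the orthogonal projection of $A^*\varphi_j$ onto $\mathcal V$. By (1.5), $\mathbb E\|h_j\|^2\le Ck^{1-2q}j^{-2p}$. Hence

$$\mathbb E\sum_{j>k}v_j^{-1}\|h_j\|^2\le C\delta^{-2}k^{2-2a}\le Ck^{2\nu+2}. \tag{4.1}$$

Condition on $A$, on $Ax+\tilde e$, and on the component of $x$ orthogonal to $\mathcal V$. The component of $x$ in $\mathcal V$ is then Gaussian with inverse covariance matrix

$$\operatorname{diag}(i^{2\nu+1})_{k<i\le4k}+\sum_{j\le k}v_j^{-1}h_jh_j^T+\sum_{j>k}v_j^{-1}h_jh_j^T.$$

The second term has rank at most $k$. By (4.1), with probability at least $7/8$ the third term has at most $k$ eigenvalues larger than $Ck^{2\nu+1}$. Since $\dim\mathcal V=3k$, the conditional covariance then has $k$ eigenvalues of size at least $k^{-2\nu-1}/C$.

Project onto the corresponding eigenvectors, and multiply the maximum of the Gaussian density by the volume of a ball in $\mathbb R^k$. This shows that every ball of radius $ck^{-\nu}$ has conditional probability at most $(C'c)^k$. For small $c$ this is at most $1/8$. Since $z$ is determined by the conditioning variables, the assertion follows. □

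The $k$th CGLS iterate minimizes $\|b^\delta-Az\|$ over $\operatorname{span}\{(A^*A)^iA^*b^\delta:0\le i<k\}$. It has the form $A^*\chi(AA^*)b^\delta$, where the polynomial $\psi(\lambda)=1-\lambda\chi(\lambda)$ has only real positive zeros. Let $z^\delta$ be the first iterate whose discrepancy has norm at most $\alpha\delta$.

We use the following estimate of Nemirovskii [14]; see [7, proof of Theorem 7.12] with source exponent $1/2$. Suppose that $\|w_1\|\le R$, $\|b^\delta-AA^*w_1\|\le\delta'$ and $\tau>1$. Then CGLS reaches a discrepancy of norm at most $\tau\delta'$ in finitely many steps, and at the first such step

$$|\psi'(0)|\le C_\tau R/\delta', \tag{4.2}$$

where $C_\tau$ depends only on $\tau$.

LEMMA 4.2. *Let $R>0$, $\|w_1\|\le R$ and $\|A(x-A^*w_1)\|\le(\alpha-1)\delta/2$. For every $b^\delta$ satisfying (1.2), we have $z^\delta=A^*w$ with*

$$\|w\|\le CR,\qquad\|z^\delta-A^*w_1\|\le C(R\delta)^{1/2}.$$

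*Proof.* Apply (4.2) with $\delta'=(\alpha+1)\delta/2$ and $\tau=2\alpha/(\alpha+1)$. Put $w=\chi(AA^*)b^\delta$ and $\lambda_0=\delta'/(C_\tau R)$.

The number $|\psi'(0)|$ is the sum of the reciprocals of the zeros of $\psi$. Hence on $[0,\lambda_0]$ we have $0\le\chi(\lambda)\le1/\lambda_0$ and $0\le\lambda\chi(\lambda)\le1$. Let $F$ be the spectral projector of $AA^*$ for this interval. Then

$$\|Fw\|\le R+\delta'/\lambda_0\le CR.$$

Also $\|AA^*(w-w_1)\|\le(\tau+1)\delta'$, so $\|(I-F)(w-w_1)\|\le(\tau+1)\delta'/\lambda_0\le CR$. Thus $\|w\|\le CR$. Finally,

$$\|z^\delta-A^*w_1\|^2=\langle w-w_1,AA^*(w-w_1)\rangle\le CR\delta.\qquad\square$$

The next lemma limits how well a fixed element can be approximated from the range of $A^*$.

LEMMA 4.3. *Consider Case I or II with $A_0=0$, and let $x\ne0$. There is $c_x>0$ such that almost surely, for all large $k$ and all $w\in\mathcal X$,*

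$$c_x\le\|x-A^*w\|/t_{4k}+\sqrt k\,s_k\|w\|.$$

*Proof.* Choose a deterministic linear map $Y$ from $\mathbb R^{4k}$ onto the range of $P_{4k}$ with $\|TYu\|=\|u\|$. Then $\|Y\|\le\kappa/t_{4k}$. The number

$$\|Y^*x\|=\max\{\langle x,y\rangle:\ y=P_{4k}y,\ \|Ty\|=1\}$$

is nondecreasing in $k$ and eventually positive.

The columns of $AY$ are independent with distribution $\mathcal N(0,S^*S)$. The null space of $P_kAY$ is therefore a uniformly distributed subspace of dimension $3k$. Let $u$ be the orthogonal projection of $Y^*x/\|Y^*x\|$ onto it. Then $\|u\|^2$ is distributed as $X_1/(X_1+X_2)$, where $X_1$ and $X_2$ are independent chi-square variables with $3k$ and $k$ degrees of freedom. So $\|u\|^2\ge1/2$, except with probability $C\exp(-ck)$.

Using (2.6), we obtain with probability at least $1-C\exp(-ck)$, for all $w$,

$$\tfrac12\|Y^*x\|\le\langle x,Yu\rangle=\langle x-A^*w,Yu\rangle+\langle w,Q_kAYu\rangle\le\frac{\kappa\|x-A^*w\|}{t_{4k}}+C\sqrt k\,s_k\|w\|.$$

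The Borel–Cantelli lemma completes the proof. □

THEOREM 4.4. *Let $A_0=0$ and $x\ne0$. Almost surely, the following hold for all sufficiently small $\delta$ and all $b^\delta$ satisfying (1.2), with constants that may depend on $x$.*

*(i) In Case I, if $x$ has smoothness $\nu>q$, then*

$$c\,\delta^{q/(a+q)}\le\|x-z^\delta\|\le C\,\delta^{q/(a+q)}.$$

*(ii) In Case II with $t_j=j^{-q}$, we have $\|x-z^\delta\|\ge c\,(\log(1/\delta))^{-q}$.*

*Proof.* For $\mu>0$, let $w_\mu$ minimize $\|x-A^*w\|^2+\mu^2\|w\|^2$, and denote the minimum by $J_\mu^2$. Then $A(x-A^*w_\mu)=\mu^2w_\mu$, and so

$$\|x-A^*w_\mu\|\le J_\mu,\qquad\|w_\mu\|\le J_\mu/\mu,\qquad\|A(x-A^*w_\mu)\|\le\mu J_\mu. \tag{4.3}$$

(i) Choose a deterministic linear map $W$ from $\mathbb R^{10k}$ onto the range of $P_{10k}$ with $\|SWu\|=\|u\|$. The columns of $A^*W$ are independent with distribution $\mathcal N(0,T^*T)$. Since $\nu>q$, the norms $\|D_t^{-1}P_kx\|$ are bounded.

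Apply (2.4) and (2.6) with $S$ and $T$ interchanged. Almost surely, for all large $k$ there is $u$ with

$$P_kA^*Wu=P_kx,\qquad\|u\|\le Ck^{-1/2},\qquad\|Q_kA^*Wu\|\le Ck^{-q}.$$

Moreover, $\|Wu\|\le Ck^{p-1/2}=Ck^{a-q}$. Hence $J_\mu\le Ck^{-q}$ for $\mu=k^{-a}$.

Take $k=\lceil C'\delta^{-1/(a+q)}\rceil$ with $C'$ large. By (4.3), Lemma 4.2 applies to $w_\mu$ with $R=C\delta^{-(a-q)/(a+q)}$. It gives

$$\|x-z^\delta\|\le J_\mu+C(R\delta)^{1/2}\le C\delta^{q/(a+q)},$$

and $z^\delta=A^*w$ with $\|w\|\le CR$.

Now apply Lemma 4.3 with $k=\lceil C''\delta^{-1/(a+q)}\rceil$. Since $\sqrt k\,s_k=k^{-(a-q)}$, the last term there is at most $c_x/2$ for large $C''$. Thus $\|x-z^\delta\|\ge c_xt_{4k}/2$, which is the lower bound.

(ii) We always have $J_\mu\le\|x\|$. With $\mu=(\alpha-1)\delta/(2\|x\|)$, (4.3) and Lemma 4.2 give $z^\delta=A^*w$ with $\|w\|\le C/\delta$. Apply Lemma 4.3 with $k=\lceil C'\log(1/\delta)\rceil$. Since $s_k$ decays geometrically, the last term there is again at most $c_x/2$ for large $C'$. □

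Combining Theorem 4.4(i) with Corollary 3.6(iii) gives the comparison announced in Section 1.

COROLLARY 4.5. *Consider Case I with $A_0=0$ and admissible data. Let $x\ne0$ have smoothness $\nu>\max\{p,q\}$, and stop both methods by the discrepancy principle. With probability tending to one as $\delta\searrow0$, the ratio $\|x-x^\delta_{m_\delta}\|/\|x-z^\delta\|$ lies between two positive constant multiples of*

$$\delta^{\,a(p-q)/((a+p)(a+q))}.$$

*In particular, GMRES converges with higher order than CGLS if and only if $p>q$.*

This does not contradict the order optimality of CGLS, which refers to source sets defined by powers of $A^*A$. Lemma 4.3 shows that even a very smooth fixed element has only limited regularity in that scale.

We close with three examples, all with admissible data.

**Example 4.1.** Let $\mathcal X=L^2(0,1)$, and let the kernel of $A$ be the Brownian sheet, with covariance $\min\{\tau,\tau'\}\min\{\sigma,\sigma'\}$. In the basis $\varphi_j(\tau)=\sqrt2\sin((j-\frac12)\pi\tau)$, the operators $S=T$ are diagonal with entries $((j-\frac12)\pi)^{-1}$. Thus $p=q=1$ and $a=3/2$. Almost surely $A$ is nonsymmetric and $\langle Ay,y\rangle$ takes both signs. Nevertheless, GMRES with Stopping Rule 1.1 converges in probability for every fixed $x\in L^2(0,1)$. For nonzero $x$ of smoothness $\nu>1$ in this basis, both GMRES and CGLS have errors of exact order $\delta^{2/5}$. □

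**Example 4.2.** Let $A_0\varphi_j=j^{-r}\varphi_{j+1}$ with $r>1/2$. This is a compact version of the shift in [2, Example 3.1]. For the operator $A_0$, the solution $x=\varphi_1$ and exact data, all GMRES iterates vanish. Choose any $p,q>1/2$ with $a<r$. Then

$$\|D_s^{-1}P_kA_0y\|\le2^p\max\{1,k^{p+q-r}\}\|D_ty\|,$$

so (1.6) holds. Theorem 3.5 therefore applies to $A_0+\varepsilon B$ for every $\varepsilon>0$, with constants depending on $\varepsilon$. The stagnation disappears under an arbitrarily small random perturbation, whose order $a$ may be as close to $r$ as we please. This statement concerns the equation with the perturbed operator. □

**Example 4.3.** Let $\{\varphi_j\}$ be the trigonometric basis, let $s_j=\exp(-pj)$ with $p>0$, and let $t_j=j^{-q}$ with $q>1/2$. This models a kernel that is analytic in the output variable and has finite smoothness in the integration variable. Let $x$ be a nonzero trigonometric polynomial. Then $E_k$ has the exact order $\exp(-pk)$. By Theorems 3.7 and 4.4(ii), with probability tending to one,

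$$\|x-x^\delta_{m_\delta}\|\le\delta^{1/2}(\log(1/\delta))^C,\qquad\|x-z^\delta\|\ge c\,(\log(1/\delta))^{-q}.$$

An advantage of GMRES of the kind observed in [2, Example 4.2] can thus be as large as the difference between a Hölder rate and a logarithmic rate. We make no claim about the particular deterministic kernel of that example. □

## REFERENCES

[1] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, Comm. Math. Phys., 325 (2014), pp. 333–366.

[2] D. Calvetti, B. Lewis and L. Reichel, On the regularizing properties of the GMRES method, Numer. Math., 91 (2002), pp. 605–625.

[3] N. A. Caruso and A. Michelangeli, Inverse Linear Problems on Hilbert Space and their Krylov Solvability, Springer, Cham, 2021.

[4] T. Chen, A. Greenbaum and T. Trogdon, GMRES, pseudospectra, and Crouzeix's conjecture for shifted and scaled Ginibre matrices, arXiv:2303.02042, 2023.

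[5] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.

[6] V. H. de la Peña, T. L. Lai and Q.-M. Shao, Self-Normalized Processes: Limit Theory and Statistical Applications, Springer, Berlin, 2009.

[7] H. W. Engl, M. Hanke and A. Neubauer, Regularization of Inverse Problems, Kluwer, Dordrecht, 1996.

[8] S. Gazzola, S. Noschese, P. Novati and L. Reichel, Arnoldi decomposition, GMRES, and preconditioning for linear discrete ill-posed problems, Appl. Numer. Math., 142 (2019), pp. 102–121.

[9] D. Halikias, M. E. Hochstenbach and A. Townsend, Transpose-free linear algebra, arXiv:2606.01335, 2026.

[10] N. Halko, P. G. Martinsson and J. A. Tropp, Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, SIAM Rev., 53 (2011), pp. 217–288.

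[11] M. Hanke, Conjugate Gradient Type Methods for Ill-Posed Problems, Longman, Harlow, 1995.

[12] T. K. Jensen and P. C. Hansen, Iterative regularization with minimum-residual methods, BIT, 47 (2007), pp. 103–120.

[13] Z. Jia, The regularization theory of the Krylov iterative solvers LSQR, CGLS, LSMR and CGME for linear discrete ill-posed problems, arXiv:1608.05907, 2016.

[14] A. S. Nemirovskii, The regularizing properties of the adjoint gradient method in ill-posed problems, USSR Comput. Math. Math. Phys., 26, no. 2 (1986), pp. 7–16.

[15] A. Neubauer, Augmented GMRES-type versus CGNE methods for the solution of linear ill-posed problems, Electron. Trans. Numer. Anal., 51 (2019), pp. 412–431.

[16] P. Novati, Some properties of the Arnoldi-based methods for linear ill-posed problems, SIAM J. Numer. Anal., 55 (2017), pp. 1437–1455.

[17] Y. Saad and M. H. Schultz, GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems, SIAM J. Sci. Stat. Comput., 7 (1986), pp. 856–869.

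[18] A. Sankar, D. A. Spielman and S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 446–476.
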